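\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{The price of coherence:\\ Fixed-delay reliability for streaming compression\\ of pure-state quantum sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source emits one symbol per unit time, a noiseless link runs at a fixed rate, and every symbol must be reproduced after a fixed delay. For classical sources, buffering gives an error exponent with delay that is much larger than the block-coding exponent. This paper finds the exact exponent with delay for every iid source drawn from a finite ensemble of finite-dimensional pure quantum states, at every rate between the entropy and the logarithm of the dimension. The encoder is not told which state was emitted, errors are counted per symbol, and the code may depend on the delay.

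If the ensemble does not split into orthogonal parts, the answer is the block-coding exponent, even with free entanglement and unlimited quantum feedback. Telling the encoder the states, which is known to leave the block exponent unchanged, can therefore reduce the required delay by a large factor. For general ensembles the answer is a variational formula. Atypicality of the classical part of the source is charged over the whole past, while atypicality of the quantum part is charged only over a sliding window.

The same formula is an upper bound for classical source coding with side-information only at the decoder. Whenever two variances of the source are positive, it is strictly below the bound of Chang and Sahai at all rates close enough to the conditional entropy. The exact exponent for that classical problem remains open.
\end{abstract}

\section{Introduction}

Several basic theorems say that an encoder loses nothing by being ignorant. Feedback does not raise the capacity of a memoryless channel \cite{Shannon}, and a compressor does not need the decoder's side-information \cite{SW}. Quantum information theory has a theorem of the same kind. A source of pure states can be compressed to its von Neumann entropy by a \emph{blind} encoder, which receives only the quantum systems \cite{Schumacher}. A \emph{visible} encoder, which is told the states, can do no better \cite{BFJS,Horodecki}. Hayashi \cite{Hayashi} showed that the two also have the same block error exponent at all rates. It is the exponent of the classical source whose probabilities are the eigenvalues of the average state.

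The two classical statements fail at the level of error exponents once block-length is replaced by end-to-end delay. Sahai \cite{Sahai} showed this for feedback, and Chang and Sahai \cite{CS} for side-information. An encoder that can see atypical behavior uses a variable-length code and a queue, as in \cite{Jelinek}. A deadline is then missed only after a large backlog has built up. The resulting \emph{focusing} exponent grows linearly as the rate rises above the entropy, whereas the block exponent grows quadratically. For the symmetric sources of \cite{CS}, an encoder without the side-information is held to the block exponent.

It is not clear on which side a blind quantum encoder falls. It holds the whole source and can run a variable-length code in superposition \cite{BFGL,SWest}, but it cannot look at the codeword lengths. Braunstein, Fuchs, Gottesman and Lo \cite{BFGL} observed that the encoder's record of the total length decoheres the symbols already sent, and they paid extra qubits to erase that record when a session ends. Blume-Kohout, Croke and Gottesman \cite{BCG} discuss the same obstacle in their work on streaming entanglement concentration. These observations concern particular kinds of codes. We know of no earlier determination of the error exponent with delay for a nonclassical source.

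Here we determine it for all finite pure-state ensembles. The idea is easiest to see for a queue. A classical symbol is safe once it has \emph{left} the queue. A quantum symbol is safe only once the queue has \emph{forgotten} it, and the queue length remembers a symbol until the busy period ends. Long busy periods are much more likely than long waits, and their exponent is the block exponent. Our converse shows that no code avoids this effect. When the ensemble splits into orthogonal parts, the encoder may remember which part each symbol came from, but must forget the rest. The optimal code then replaces the forgotten past by the worst past that it needs to guard against.

This mixture of observable and hidden atypicality also occurs in the asymmetric case of the classical side-information problem, where \cite{CS} left a gap between its converse and the sequential binning bound of \cite{DCS}. Zhou, Tan and Motani \cite{ZTM} later pointed to that gap as an obstacle to their own converse. Our argument gives a stronger upper bound, and shows that the gap cannot be closed by better codes alone.

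Section~\ref{sec:setup} sets up the problem and states the results, and Section~\ref{sec:example} works through an example. Section~\ref{sec:quantum} proves the quantum coding theorem. Section~\ref{sec:si} proves the classical bound, and Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs.

\section{Notation, problem setup and main results}\label{sec:setup}

We write $\log$ for the binary logarithm, $H$ for Shannon entropy and $S$ for von Neumann entropy. A \emph{source} is a finite ensemble of unit vectors $\psi_u\in A\otimes F$ with probabilities $\pi_u>0$, drawn independently at times $1,2,\ldots$. Both spaces are finite-dimensional. The encoder receives $A$. The reference $F$, which may be trivial, is accessible to neither end. A single entangled $\psi_u$ gives the problem of entanglement transmission. Let $\bar\psi$ be the average state on $A$. Without loss of generality it has full rank $d=\dim A$.

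Let $S_u\subseteq A$ be the support of the reduced state of $\psi_u$. Join $u$ and $u'$ if $S_u$ and $S_{u'}$ are not orthogonal. For each connected component $x$ of this graph, the span of its subspaces $S_u$ is a \emph{sector}, with projector $P_x$. This is the decomposition of \cite{BHJW,KI}. The sectors are orthogonal and span $A$, and $\bar\psi$ has an eigenbasis $|x,z\rangle$ in which $x$ names the sector. Call its eigenvalues $p(x,z)$. The source is \emph{irreducible} if it has one sector, and \emph{classical} if all sectors are one-dimensional.

\begin{definition}
A rate-$R$, delay-$\Delta$ code has an encoder and a decoder with quantum memories of arbitrary finite size, initially uncorrelated. At time $t$ the encoder receives $A_t$, applies a quantum channel, and sends $r_t=\lfloor tR\rfloor-\lfloor(t-1)R\rfloor$ qubits. The decoder applies a quantum channel and, if $t>\Delta$, releases a system $\hat A_{t-\Delta}$, to which it has no further access. In an \emph{assisted} code the decoder may also send any number of qubits to the encoder at any time. In particular, entanglement is then free.
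\end{definition}

Let $\mathcal N_i$ be the channel from $A_i$ to $\hat A_i$ when all other inputs are in the state $\bar\psi$. The probability that symbol $i$ fails a test for the emitted state is $P_e(\mathcal N_i)$, where
\[
P_e(\mathcal N)=1-\sum_u\pi_u\,\langle\psi_u|(\mathcal N\otimes\mathrm{id})(|\psi_u\rangle\langle\psi_u|)|\psi_u\rangle .
\]
For a classical source this is the usual symbol error probability.

\begin{definition}
The fixed-delay reliability is
\[
E(R)=\lim_{\Delta\to\infty}-\frac1\Delta\log\,\inf\,\sup_{i\ge1}P_e(\mathcal N_i),
\]
with the infimum over unassisted rate-$R$, delay-$\Delta$ codes. For assisted codes it is written $E_a(R)$.
\end{definition}

As in \cite{CS}, the code may depend on $\Delta$, and it must protect all symbols, including the first ones.

Below, $q$ is always a distribution on the support of $p$, with marginal $q_\sx$ and conditional entropy $H(q_{\sz|\sx})$. Put
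\[
D_1(q)=D(q_\sx\|p_\sx),\qquad D_2(q)=D(q\|p)-D_1(q),\qquad H_\kappa(q)=\kappa H(q_\sx)+H(q_{\sz|\sx}).
\]
These functions are continuous and nonnegative for $\kappa\ge0$. The first two are convex, $H_\kappa$ is concave, and $H_1=H$. For a classical source $x$ with side-information $y$ we use the same notation, with $y$ in the role of $z$.

\subsection{Review of block coding and classical fixed-delay coding}

For ensembles with trivial $F$ and $R<\log d$, the optimal block error exponent of both blind and visible codes is \cite[Theorem~2]{Hayashi}
\[
E_b(R)=\min_{q:\,H(q)\ge R}D(q\|p).
\]
An empty minimum is $+\infty$. For a classical source $p$ and a link carrying $R$ bits per symbol, the fixed-delay reliability is the focusing exponent \cite[Theorem~2]{CS}
\[
E_f(R)=\inf_{\alpha>0}\frac1\alpha E_b\big((1+\alpha)R\big).
\]
It equals $\rho R$, where $\rho>0$ solves $\rho R=(1+\rho)\log\sum p^{1/(1+\rho)}$.

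Now let $(x_i,y_i)$ be iid with law $p$ on finite alphabets. The encoder causally sends $R$ bits per symbol and sees only the $x_i$. The decoder estimates $x_i$ from the bits and the side-information available at time $i+\Delta$. Let $E_{si}(R)$ be the best exponent with delay. By \cite[Theorem~3]{CS},
\begin{equation}\label{eq:cs}
E_{si}(R)\le E^u_{si}(R)=\inf_{\alpha>0,\ q:\,H(q_{\sx|\sy})>(1+\alpha)R}\Big\{\frac1\alpha D_1(q)+\min\Big(1,\frac1\alpha\Big)D_2(q)\Big\}.
\end{equation}

\subsection{Main results}

\begin{definition}
Let $h$ be a nonnegative, continuous, concave function of $q$. A \emph{path} of length $T>0$ is a family of distributions $Q(t)$, $0<t\le T$, that is piecewise constant with finitely many pieces. Set $Q(t)=p$ for all other $t$. The path \emph{overloads} rate $R$ if
\begin{equation}\label{eq:over}
\int_0^T h(Q(t))\,dt>(T+1)R .
\end{equation}
Its \emph{cost} is
\begin{equation}\label{eq:cost}
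J(Q)=\sup_{t\ge0}\Big\{\int_0^tD_1(Q(s))\,ds+\int_{t-1}^tD_2(Q(s))\,ds\Big\}.
\end{equation}
The \emph{window bound} $E_w(R;h)$ is the infimum of $J(Q)$ over all overloading paths of all lengths.
\end{definition}

Time is measured here in units of the delay. For each $T$ the problem is a finite convex program. Indeed, average $Q$ over each cell cut out by the points of $\mathbb Z\cup(T+\mathbb Z)$. By Jensen's inequality this preserves (\ref{eq:over}) and does not raise the expression in (\ref{eq:cost}) at the cut points. Between them the new expression is affine.

\begin{theorem}\label{thm:main}
For every source as defined above, the limits defining the reliabilities exist and satisfy
\begin{align*}
E(R)&=E_w(R;H)&&\text{for }H(p)<R<\log d,\\
E_a(R)&=E_w(R;H_{1/2})&&\text{for }H_{1/2}(p)<R<\max_qH_{1/2}(q).
\end{align*}
The assisted exponent is attained with shared Bell pairs and no other use of feedback.
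\end{theorem}

\begin{corollary}\label{cor:ends}
Let $H(p)<R<\log d$. Then $E_b(R)\le E(R)\le E_f(R)$. Moreover:
\begin{enumerate}
\item[(a)] If the source is irreducible, then $E(R)=E_a(R)=E_b(R)$.
\item[(b)] If $p(z|x)$ is uniform within every sector, as for a classical source, then $E(R)=E_f(R)$.
\end{enumerate}
\end{corollary}

To describe the cases in between, define
\[
E^\circ(R;h)=\min\{D(q\|p):\ q_\sx=p_\sx,\ h(q)\ge R\}.
\]
With $h(q)=H(q_{\sx|\sy})$, abbreviated $H_{\sx|\sy}$, this is the constant-composition sphere-packing exponent known from variable-rate Slepian--Wolf coding \cite{CHJL}.

\begin{theorem}\label{thm:low}
Take either $h=H$ and $\iota=-\log p(x,z)$, or $h=H_{\sx|\sy}$ and $\iota=-\log p(x|y)$. Under $p$, let
\[
V_1=(\ln2)\operatorname{Var}\big(\mathbb E[\iota\,|\,x]\big),\qquad V_2=(\ln2)\,\mathbb E\big[\operatorname{Var}(\iota\,|\,x)\big].
\]
Suppose $V_2>0$ and let $\epsilon=R-h(p)\downarrow0$. Then
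\[
E_w(R;h)\sim E^\circ(R;h)\sim\frac{\epsilon^2}{2V_2}.
\]
If also $V_1>0$, then $E_w(R;h)<E^\circ(R;h)$ for all small $\epsilon>0$, and
\begin{equation}\label{eq:gap}
\ln\big(E^\circ(R;h)-E_w(R;h)\big)\sim-\frac{2h(p)V_2}{V_1\,\epsilon}.
\end{equation}
\end{theorem}

For $h=H$, the condition $V_2=0$ is exactly case (b) of Corollary~\ref{cor:ends}. So a compressible quantum source either has the focusing exponent at all rates in the stated range, or has a reliability that is only quadratic near its entropy.

\begin{theorem}\label{thm:si}
For every classical iid pair on finite alphabets with side-information only at the decoder, and every $R>0$,
\[
E_{si}(R)\le E_w(R;H_{\sx|\sy})\le E^u_{si}(R).
\]
\end{theorem}

\begin{corollary}\label{cor:si}
If the classical pair has $V_1>0$ and $V_2>0$, then $E_{si}(R)<E^u_{si}(R)$ for all $R>H(p_{\sx|\sy})$ sufficiently close to $H(p_{\sx|\sy})$.
\end{corollary}

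At these rates the improvement that we prove has the small size given by (\ref{eq:gap}). We do not claim that the bound of Theorem~\ref{thm:si} is achievable.

\section{Application and numeric example}\label{sec:example}

We use the ternary distribution of \cite{CS}, $\pi=(0.65,\,0.175,\,0.175)$, at $R=3/2$. Let the three letters be unit vectors with all pairwise inner products equal to $c\in[0,1)$.

For $c=0$ the source is classical. The equation for $\rho$ gives $\rho\approx2.57$, so $E(R)=E_f(R)\approx3.86$. A visible encoder attains this exponent for every $c$. It sends the labels with the classical code, and the decoder prepares the states.

For $c>0$ the source is irreducible, so a blind encoder attains only $E_b(R)$. As $c\downarrow0$ the eigenvalues tend to $\pi$, and hence
\[
E(R)\longrightarrow D\big((\tfrac12,\tfrac14,\tfrac14)\,\big\|\,\pi\big)\approx0.068 .
\]
Thus the reliability is discontinuous at orthogonality. For small fixed $c>0$, a blind encoder asymptotically needs more than $56$ times the delay of a visible one to reach the same error probability, although their block exponents are equal. The comparison is for fixed $c$ and vanishing error probability. It is not uniform in $c$.

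\section{Quantum sources}\label{sec:quantum}

This section proves Theorem~\ref{thm:main}. Throughout, $h=H_\kappa$, with $\kappa=1$ for unassisted codes and $\kappa=1/2$ for assisted ones. We need the following fact, which holds for any $h$ allowed in the definition of the window bound.

\begin{lemma}\label{lem:cont}
For $0<R<\max h$, we have $E_w(R;h)\le E^\circ(R;h)$, and $E_w(\cdot\,;h)$ is finite and left-continuous at $R$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:window}.

\subsection{Achievability}

Fix $0<E'<E_w(R;h)$. By Lemma~\ref{lem:cont}, choose $0<R'<R$ with $E'<E_w(R';h)$. Fix an integer $K\ge1$, and then an integer $M>K$ with $(K/M)\log d<R-R'$. Cut the source into blocks of length $N=\lfloor\Delta/(K+2)\rfloor$. Of these parameters, only $N$ grows with $\Delta$. Standard bounds on types \cite{CK} are used freely.

\subsubsection{Packets}
The encoder measures the sector of each symbol, which disturbs no $\psi_u$. For a block with outcome $x^N$, it coherently replaces $z^N$ by the joint type $w$ and the index of $z^N$ in its conditional type class. It adds the index of $x^N$ in its own type class. In the assisted case this last index is put into half as many qubits by superdense coding \cite{BW}. The result is a superposition of \emph{packets}, each consisting of a type $w$ and a payload of
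\[
\ell(w)=\lceil\kappa NH(w_\sx)\rceil+\lceil NH(w_{\sz|\sx})\rceil\le Nh(w)+2
\]
bits. The decoder can undo all this, provided the packet arrives intact and leaves no record behind other than $x^N$.

\subsubsection{A backlog that forgets}
The backlog of an ordinary queue depends on the joint types of old blocks. We need a substitute that depends on old blocks only through their marginal types. For a list $\bv$ of types, let $\ell(\bv)$ and $D_2(\bv)$ denote sums over its entries. Put $m=NR'+2$.

\begin{lemma}\label{lem:beta}
There is a function $\beta(c,\bv)$ of a number $c\ge0$ and a list $\bv$ of at most $K$ types, nondecreasing in $c$, with $0\le\beta(c,\bv)\le\ell(\bv)$ and the following property. Given a type $w$, let $c'=c+D_1(w)$, and let $\bv'$ consist of the last $K$ entries of $\bv w$ (all of them, if there are fewer). If $c'+D_2(\bv w)\le KE'$, then
\begin{equation}\label{eq:inc}
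0\le\beta(c,\bv)+\ell(w)-\beta(c',\bv')\le m .
\end{equation}
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:beta}.

The middle expression in (\ref{eq:inc}) is the number of bits that must cross the link. The upper bound is the rate constraint. The lower bound says that forgetting a block never requires taking bits back.

Let $w_k$ be the type of block $k$, and define
\[
\bv_k=(w_{k-K+1},\ldots,w_k),\qquad c_{k,j}=\sum_{i=k-j+1}^kD_1(w_i),\qquad \bar\beta_k=\frac1M\sum_{j=0}^{M-1}\beta(c_{k,j},\bv_k).
\]
Blocks with index below $1$ are omitted. The prescribed backlog is $b_k=\lfloor\bar\beta_k\rfloor$, so $0\le b_k\le\ell(\bv_k)$. Call step $k$ \emph{good} if $c_{k,M}+D_2(\bv_{k-1}w_k)\le KE'$, and \emph{bad} otherwise. We have
\begin{align*}
\bar\beta_{k-1}+\ell(w_k)-\bar\beta_k={}&\frac1M\sum_{j=0}^{M-1}\big[\beta(c_{k-1,j},\bv_{k-1})+\ell(w_k)-\beta(c_{k,j+1},\bv_k)\big]\\
&+\frac1M\big[\beta(c_{k,M},\bv_k)-\beta(0,\bv_k)\big].
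\end{align*}
Since $c_{k,j+1}=c_{k-1,j}+D_1(w_k)\le c_{k,M}$, at a good step each bracket in the sum lies in $[0,m]$. The last bracket lies in $[0,\ell(\bv_k)]$. So at a good step $n_k=b_{k-1}+\ell(w_k)-b_k$ satisfies
\begin{equation}\label{eq:nk}
0\le n_k\le m+1+\frac KM(N\log d+2).
\end{equation}

\subsubsection{The reversible queue}
We describe the code on basis states. After step $k$, each end holds all the marginal types so far and the list $\bv_k$. The two ends also divide between them a string of $\ell(\bv_k)$ bits, which has one slot for each payload in the window, in order. The encoder holds the last $b_k$ bits and the decoder holds the others.

At step $k$ the encoder appends the new payload to its share. It sends $w_k$ and $w_{k-K}$, and keeps no copy of $w_{k-K}$. Both ends can now tell whether the step is good.
\begin{itemize}
\item At a good step, the encoder also moves the first $n_k$ bits of its share into the message. The decoder appends them to its share. Since $b_k\le\ell(\bv_k)$, it now has the whole slot of block $k-K$. It removes that slot and outputs it, together with $w_{k-K}$, as a packet.
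\item At a bad step, each end moves its share into a fresh waste register and replaces it by zeros, of the length prescribed after step $k$. The decoder outputs $w_{k-K}$ with an all-zero payload.
\end{itemize}
The waste registers of a good step stay blank. In both cases the decoder keeps no other copy of $w_{k-K}$, and no packet is output while $k\le K$. Messages are padded with zeros to $\lfloor NR\rfloor$ bits. The types take $O(\log N)$ bits, so by (\ref{eq:nk}) and the choice of $M$ everything fits for large $N$.

Each local map is injective on the basis states that can occur. Its outputs show the marginal types and $w_{k-K},\ldots,w_k$. These determine the kind of step, $b_{k-1}$ and $b_k$, and the input strings can then be read off. In particular, the decoder can merge its two copies of $w_{k-K}$ because they are always equal. Each map therefore extends to an isometry, and the code applies these isometries. No joint type is measured.

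Message $k$ is sent during times $kN+1,\ldots,(k+1)N$. Packet $k$ is thus output by time $(k+K+1)N$, within delay $(K+2)N\le\Delta$ of every symbol in it. The decoder unpacks it and releases each symbol when it is due.

\subsubsection{Probability of error}
Suppose that steps $k,\ldots,k+K$ are good. Then packet $k$ is output intact, and after step $k+K$ the other registers of the queue depend on it only through its marginal type. Indeed, the earlier waste and the contents of the earlier slots were fixed before it arrived. The new waste is blank. The memories contain only marginal types and the packets $k+1,\ldots,k+K$, divided at $b_{k+K}$.

Let symbol $i$ lie in block $k$. The state of the other inputs is a mixture of basis strings that are iid with law $p$. Call such a string \emph{safe} if steps $k,\ldots,k+K$ are good for every value of the $i$th letter. For a safe string, the preceding paragraph shows that the code acts on symbol $i$ as the identity within each sector, so the test is passed with certainty.

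If step $j$ is bad, then $\sum_{l=j-M+1}^jD(w_l\|p)>KE'$. Under $p$ this has probability at most $(N+1)^{dM}2^{-NKE'}$. Every value of the $i$th letter has probability at least $p_{\min}=\min p(x,z)$, so
\[
P_e(\mathcal N_i)\le\frac{K+1}{p_{\min}}(N+1)^{dM}2^{-NKE'}\qquad\text{for all }i.
\]
The exponent is at least $KE'/(K+2)$. Now let $K\to\infty$ and $E'\uparrow E_w(R;h)$. \hfill$\blacksquare$

\subsection{Converse}

An overloading path can be far less likely than a decoding error, so the code need not work when the whole source follows it. We instead use a sequence of experiments, each of which changes the law of $z$ only from the current symbol onward. This choice comes from the feed-forward arguments of \cite{Pinsker,Sahai,CS}. There, a Markov chain makes the past side-information irrelevant. Here the encoder has handled the past symbols, and it must be proved that it has forgotten them.

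\subsubsection{Change of measure}
Fix an overloading path $Q$ of length $T$ and a number $E'>J(Q)$. Suppose that for arbitrarily large $\Delta$ there is a code with all symbol error probabilities at most $2^{-\Delta E'}$. Put $n=\lfloor T\Delta\rfloor$, $q_j=Q(j/\Delta)$ and $\bar q_j(x,z)=q_{j,\sx}(x)p(z|x)$. We will show that
\begin{equation}\label{eq:goal}
\sum_{i=1}^nh(q_i)\le(n+\Delta)R+o(\Delta).
\end{equation}
After division by $\Delta$ this contradicts (\ref{eq:over}), which proves the converse.

\begin{lemma}\label{lem:tilt}
For $1\le i\le n$ let $\mu_i=\prod_{j<i}\bar q_j\times\prod_{j=i}^{i+\Delta}q_j$. There is $\eta>0$ such that, for all large $\Delta$ and all such $i$, every $[0,1]$-valued function $f$ with mean at most $2^{-\Delta E'}$ under $p^{i+\Delta}$ has mean at most $2^{-\eta\Delta}$ under $\mu_i$.
\end{lemma}
\emph{Proof:} Under $\mu_i$, the variable $\Lambda=\log(\mu_i/p^{i+\Delta})$ is a sum of at most $(T+1)\Delta$ independent terms. They are uniformly bounded, since $Q$ takes finitely many values. Taking $t=1+i/\Delta$ in (\ref{eq:cost}) shows that its mean is
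\[
\sum_{j\le i+\Delta}D_1(q_j)+\sum_{j=i}^{i+\Delta}D_2(q_j)\le\Delta J(Q)+O(1).
\]
For $J(Q)<E''<E'$, we have $\mathbb E_{\mu_i}f\le2^{\Delta E''}\mathbb E_pf+\mu_i(\Lambda>\Delta E'')$. The last term is exponentially small by Hoeffding's inequality. \hfill$\square$

\subsubsection{A reliable code forgets}
The next lemma is a quantitative form of the principle that nonorthogonal states cannot leave a record without being disturbed \cite{BBM,BHJW}.

\begin{lemma}\label{lem:rigid}
There is a constant $C$, depending only on the source, with the following property. If an isometry $W:A\to\hat A\otimes G$ implements a channel $\mathcal N$, then there are unit vectors $e_x\in G$ such that the isometry $W^0=\sum_xP_x\otimes e_x$ satisfies $\|W-W^0\|\le C\,P_e(\mathcal N)^{1/4}$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:rigid}.

Make the code isometric by letting each end keep whatever it would discard. Let $B_i$, $i\ge0$, be everything the decoder holds at the end of time $i+\Delta$. This excludes $\hat A_1,\ldots,\hat A_i$.

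To \emph{feed $\nu$ at position $j$}, draw a classical label $X_j=x$ from $\nu_\sx$ and prepare $\sum_z\sqrt{\nu(z|x)}\,|x,z\rangle_{A_j}|z\rangle_{Z_j}$. The registers $L_j=X_jZ_j$ are kept away from the code, and all preparations are made independently at time $0$. In \emph{experiment $i$} we feed $\bar q_j$ at positions $j<i$ and $q_j$ at positions $j\ge i$. A subscript on an entropy or mutual information names the experiment, and $X^i=X_1\cdots X_i$.

Experiments $i$ and $i+1$ differ only at position $i$. Fix all their other inputs, with purifications. The evolution to time $i+\Delta$ is then a single isometry $W:A_i\to\hat A_i\otimes G$, where $G$ contains $B_i$ and every $L_j$ with $j\ne i$.

The reduced states of the other inputs are diagonal in the basis $|x,z\rangle$. The error probability of the channel implemented by $W$ is therefore $\mathbb E_{\mu_i}f$, where $f$ is the error probability of symbol $i$ given the basis letters at the other positions. Also $\mathbb E_pf=P_e(\mathcal N_i)$. By Lemmas~\ref{lem:tilt} and~\ref{lem:rigid}, $\|W-W^0\|\le C2^{-\eta\Delta/4}$. The fourth root does not affect the exponent because it is taken after the change of measure.

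If $W$ is replaced by $W^0$, the following three facts hold exactly.
\begin{enumerate}
\item[(i)] The state of $X_iG$ is $\sum_xq_{i,\sx}(x)|x\rangle\langle x|\otimes|e_x\rangle\langle e_x|$ in both experiments.
\item[(ii)] In experiment $i$, the state of $\hat A_iG$ is $\sum_{x,z}q_i(x,z)|x,z\rangle\langle x,z|\otimes|e_x\rangle\langle e_x|$.
\item[(iii)] In experiment $i$, $I(L_i;\hat A_i)=2H_{1/2}(q_i)$.
\end{enumerate}
We transfer them to $W$ by the Alicki--Fannes inequality \cite{AF}. It says that two states of a system $UV$ at trace-norm distance $\gamma<1$ have values of $S(U|V)$ differing by at most $4\gamma\log\dim U+2H(\gamma,1-\gamma)$. Here $V$ may be trivial. Below, $\gamma$ is exponentially small and $\log\dim U=O(\Delta)$, so the differences are $o(1)$, uniformly in $i\le n$.

\subsubsection{Unassisted codes}
The range of an isometry from a $k$-dimensional space into $\hat A\otimes B$ lies in $\hat A\otimes B'$ for a subspace $B'$ of dimension at most $dk$. By induction we may thus assume $\dim B_i\le d^{\,i}2^{(i+\Delta)R}$, so that $\log\dim B_i=O(\Delta)$. Define
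\[
s_i=S(B_i|X^i)_{i+1}.
\]
Then $s_0\le\lfloor\Delta R\rfloor$. Also $s_n\ge0$, because $X^n$ is classical. At time $i+\Delta$ the decoder receives $r_{i+\Delta}$ qubits and applies an isometry. By subadditivity,
\[
S(\hat A_iB_i|X^{i-1})_i\le s_{i-1}+r_{i+\Delta}.
\]
By (i) and (ii),
\[
S(\hat A_iB_iX^{i-1})_i=S(B_iX^i)_{i+1}+H(q_{i,\sz|\sx})+o(1).
\]
Subtracting $H(X^{i-1})$ gives $S(\hat A_iB_i|X^{i-1})_i=s_i+H(q_i)+o(1)$. Hence
\begin{equation}\label{eq:step}
s_i+h(q_i)\le s_{i-1}+r_{i+\Delta}+o(1).
\end{equation}
Summing over $1\le i\le n$ proves (\ref{eq:goal}).

\subsubsection{Assisted codes}
Now define
\[
s_i=\tfrac12I(L_{i+1}^n;B_iX^i)_{i+1}\ge0 .
\]
Each received qubit raises a mutual information of this form by at most $2$. Operations of the encoder leave it unchanged, and neither the decoder's operations nor feedback can raise it. Thus $s_0\le\lfloor\Delta R\rfloor$, and
\begin{align*}
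2s_{i-1}+2r_{i+\Delta}&\ge I(L_i^n;\hat A_iB_iX^{i-1})_i\\
&=I(L_i;\hat A_iB_iX^{i-1})_i+I(L_{i+1}^n;\hat A_iB_iX^{i-1}L_i)_i\\
&\ge I(L_i;\hat A_i)_i+I(L_{i+1}^n;B_iX^i)_i\\
&=2H_{1/2}(q_i)+2s_i+o(1).
\end{align*}
The second line is the chain rule, with $L_i$ independent of $L_{i+1}^n$. The third is data processing. The last uses (iii) and (i), with $U=L_i$ and $U=L_{i+1}^n$ respectively, so the dimension of $B_i$ plays no role. This is (\ref{eq:step}) again, and (\ref{eq:goal}) follows. \hfill$\blacksquare$

\section{Classical side-information only at the decoder}\label{sec:si}

This section proves Theorem~\ref{thm:si}, so $h=H_{\sx|\sy}$. A constant path $q$ of length $T$ has cost $TD_1(q)+\min(1,T)D_2(q)$. With $T=1/\alpha$, the bound (\ref{eq:cs}) is therefore the window bound restricted to constant paths. This gives the second inequality.

For the first, take $Q$, $E'$, $n$ and $q_j$ as in the converse above. Suppose again that for arbitrarily large $\Delta$ some code has all symbol error probabilities at most $2^{-\Delta E'}$. It suffices to prove (\ref{eq:goal}).

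Following \cite[Lemma~2]{CS}, give the decoder of $x_i$ the past symbols $x_1^{i-1}$. Given these, $y_1^{i-1}$ is independent of the later source pairs and of the encoded bits. The maximum a posteriori estimate can therefore ignore $y_1^{i-1}$, and it errs with probability at most $2^{-\Delta E'}$. Its error event depends only on $x_1^{i+\Delta}$ and $y_i^{i+\Delta}$. That event has the same probability under $\prod_jq_j$ as under $\mu_i$, and by Lemma~\ref{lem:tilt} this probability is at most $2^{-\eta\Delta}$.

Let $b$ denote the bits sent by time $n+\Delta$. Under $\prod_jq_j$, the chain rule and Fano's inequality give
\[
\sum_{i=1}^nh(q_i)=H(x_1^n|y_1^{n+\Delta})\le H(b)+\sum_{i=1}^nH(x_i|b,x_1^{i-1},y_1^{n+\Delta})\le(n+\Delta)R+o(\Delta).
\]
This is (\ref{eq:goal}). \hfill$\blacksquare$

\section{Conclusions}\label{sec:concl}

The block error exponent of a pure-state source depends only on the eigenvalues of its average state. The exponent with delay also depends on which part of the source may be remembered.
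\begin{itemize}
\item If everything may be remembered, the exponent is the focusing exponent.
\item If nothing may be remembered, it is the block exponent, and entanglement and feedback do not help.
\item In between it is the window bound. Near the entropy, when $V_1,V_2>0$, constant paths do not attain it. The paths in Appendix~\ref{app:low} start with an exponentially small bias in the classical part and increase it in stages.
\end{itemize}

The quantum encoder meets the window bound because it can use the recent values of $z$ coherently and then erase them. A classical encoder without side-information never has those values, so our code does not carry over to that problem. Its exact reliability for asymmetric sources remains open, as do the exact exponents with delay for visible coding, for mixed states, and for quantum side-information.

\appendices

\section{Proofs of Lemma~\ref{lem:cont} and Corollary~\ref{cor:ends}}\label{app:window}

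\emph{Lemma~\ref{lem:cont}.} Let $q^*$ maximize $h$. A long constant path at $q^*$ overloads $R$, so $E_w$ is finite. Suppose $q_\sx=p_\sx$ and $h(q)\ge R$. For $0<\lambda<1$, the constant path $(1-\lambda)q+\lambda q^*$ of length $2R/[\lambda(h(q^*)-R)]$ overloads $R$ by concavity. Its $D_1$ is $O(\lambda^2)$, so its cost tends to $D_2(q)=D(q\|p)$ as $\lambda\downarrow0$. Thus $E_w\le E^\circ$.

The function $E_w(\cdot\,;h)$ is nondecreasing. Let $E^-$ be its left limit at $R$. Take $R_k\uparrow R$ and paths overloading $R_k$, with lengths $T_k$ and costs $J_k\to E^-$. We must show $E_w(R;h)\le E^-$.

Suppose first that $T_k$ is bounded along a subsequence. Stretch time by a factor $1+\lambda$. The cost becomes at most $(1+\lambda)J_k$ and the length becomes $T_k'=(1+\lambda)T_k$. The integral of $h$ now exceeds $R_k(T_k'+1)+\lambda R_k$, so for large $k$ the new path overloads $R$. Let $k\to\infty$ and then $\lambda\downarrow0$.

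Otherwise $T_k\to\infty$. By Jensen's inequality, the time average of the $k$th path has $h>R_k$, $D_1\le J_k/T_k$ and $D_2\le\lceil T_k\rceil J_k/T_k$. A limit point of these averages shows that $E^\circ(R;h)\le E^-$. Since $E_w\le E^\circ$, we are done. \hfill$\square$

\emph{Corollary~\ref{cor:ends}.} Let $h=H$ and suppose $J(Q)<E_b(R)$. The average of $Q$ over any unit interval has divergence from $p$ below $E_b(R)$, and hence entropy below $R$. Thus $\int_0^TH(Q)\le\lceil T\rceil R$, and $Q$ does not overload. This proves $E_w\ge E_b$.

If $H(q)\ge(1+\alpha)R$, the constant path $q$ of any length $T>1/\alpha$ overloads, at cost at most $TD(q\|p)$. This proves $E_w\le E_f$.

In case (a), $E^\circ=E_b$ and $H_{1/2}=H$, so Lemma~\ref{lem:cont} gives the claim. In case (b), replacing the conditional law of $z$ by $p(z|x)$ along a path neither lowers $H$ nor raises the cost. The cost is then $\int_0^TD(Q\|p)$. For an overloading path this is at least $TE_b((1+1/T)R)\ge E_f(R)$, by Jensen's inequality. \hfill$\square$

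\section{Proof of Lemma~\ref{lem:beta}}\label{app:beta}

The construction adapts Loynes's formula \cite{Loynes}, which expresses a backlog as a supremum over the past. We take the supremum over hypothetical pasts.

A \emph{word} is a finite sequence $a_1\cdots a_n$, possibly empty, whose letters are types or blanks. A blank has $\ell=D_1=D_2=0$. The word is \emph{affordable} if
\[
\sum_{i=1}^jD_1(a_i)+\sum_{i=\max(1,j-K)}^jD_2(a_i)\le KE'\qquad\text{for all }j\le n.
\]
Affordability is preserved by taking a prefix and by turning a letter into a blank.

From a nonempty affordable word, form a path by holding each letter for time $1/K$, with $p$ in place of each blank. A unit window overlaps at most $K+1$ letters, so the cost is at most $E'<E_w(R';h)$. The path therefore does not overload $R'$. Since $h\ge0$ and $\ell\le Nh+2$,
\begin{equation}\label{eq:aff}
\sum_{i=1}^n\ell(a_i)\le NR'(n+K)+2n\le(n+K)m .
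\end{equation}

The \emph{tail} of a word is the list of nonblank letters among its last $\min(n,K)$ letters. Its \emph{value} is $\sum_i\ell(a_i)-nm$. For an affordable word,
\begin{equation}\label{eq:tail}
\text{value}\le\ell(\text{tail}).
\end{equation}
This is clear if $n\le K$. Otherwise apply (\ref{eq:aff}) to the prefix of length $n-K$.

Say that a word \emph{fits} $(c,\bv)$ if it is affordable, its total $D_1$ is at most $c$, and its tail is a suffix of $\bv$, possibly the empty one. Let $\beta(c,\bv)$ be the supremum of the values of the words that fit. It is nondecreasing in $c$. The empty word gives $\beta\ge0$, and (\ref{eq:tail}) gives $\beta\le\ell(\bv)$.

For the upper bound in (\ref{eq:inc}), append $w$ to a word that fits $(c,\bv)$. The one new affordability condition follows from $c'+D_2(\bv w)\le KE'$. The new tail is a suffix of $\bv w$ with at most $K$ entries, so it is a suffix of $\bv'$. Thus the new word fits $(c',\bv')$, and $\beta(c',\bv')\ge\beta(c,\bv)+\ell(w)-m$.

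For the lower bound, take a word that fits $(c',\bv')$. If its tail is empty, its value is at most $0$ by (\ref{eq:tail}). Otherwise its last nonblank letter is $w$. Turn that letter into a blank. The total $D_1$ is now at most $c$, the tail is a suffix of $\bv$, and the value has dropped by $\ell(w)$. In both cases the original value is at most $\beta(c,\bv)+\ell(w)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Write $\delta=P_e(\mathcal N)\le1$. Implied constants depend only on the source. The projection of $(W\otimes I)\psi_u$ onto $\psi_u\otimes G$ has squared norm at least $1-\delta/\pi_u$. So there is a unit vector $e_u\in G$ with
\[
\|(W\otimes I)\psi_u-\psi_u\otimes e_u\|^2\le2\delta/\pi_u .
\]
In a Schmidt decomposition $\psi_u=\sum_a\sqrt{\lambda_a}\,s_a\otimes f_a$ with $\lambda_a>0$, the left side is $\sum_a\lambda_a\|Ws_a-s_a\otimes e_u\|^2$. Hence $\|Ws-s\otimes e_u\|=O(\sqrt\delta)$ for all unit vectors $s\in S_u$.

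If $u$ and $u'$ are joined, fix unit vectors $s\in S_u$ and $s'\in S_{u'}$ with $\langle s|s'\rangle\ne0$. Since $W$ is an isometry,
\[
\langle s|s'\rangle=\langle s|s'\rangle\langle e_u|e_{u'}\rangle+O(\sqrt\delta).
\]
Therefore $\|e_u-e_{u'}\|^2=2\operatorname{Re}(1-\langle e_u|e_{u'}\rangle)=O(\sqrt\delta)$.

For each component $x$, let $e_x$ be one of its vectors $e_u$. By connectedness, the others are within $O(\delta^{1/4})$ of it. Then $\|(W-W^0)s\|=O(\delta^{1/4})$ for unit vectors $s$ in any $S_u$. These vectors contain a fixed basis of $A$, and the bound on the operator norm follows. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:low} and Corollary~\ref{cor:si}}\label{app:low}

We treat both choices of $h$ together, writing $z$ for $y$. Let $\iota_q$ be $-\log q(x,z)$ or $-\log q(x|z)$ accordingly, and write $\langle q,f\rangle=\sum qf$. For $q'$ positive on the support of $p$, the difference $\langle q,\iota_{q'}\rangle-h(q)$ is a divergence or a conditional divergence. So
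\begin{equation}\label{eq:gibbs}
0\le\langle q,\iota_{q'}\rangle-h(q)\le D(q\|q').
\end{equation}
Note that $h(p)>0$, since $\iota$ is nonnegative and not constant. Note also that a path overloads exactly when $\int_0^T(h(Q)-R)>R$.

\subsection{Expansion around the constant-composition optimum}

On the set $q_\sx=p_\sx$, the function $D_2$ has a nondegenerate minimum at $p$, and $h$ is smooth near $p$. By the implicit function theorem, the concave function $\rho h-D_2$ is maximized on this set at a point $q^\rho=p+O(\rho)$ that is smooth in small $\rho\ge0$. For $\rho>0$, stationarity says that
\begin{equation}\label{eq:kkt}
\log\frac{q^\rho(z|x)}{p(z|x)}=\rho\big(\iota_{q^\rho}(x,z)-g_\rho(x)\big)
\end{equation}
for some function $g_\rho$. Averaging under $q^\rho(\cdot|x)$ gives $g_\rho(x)=\mathbb E[\iota|x]+O(\rho)$. Substituting back,
\[
h(q^\rho)=h(p)+\rho V_2+O(\rho^2),\qquad D_2(q^\rho)=\tfrac12\rho^2V_2+O(\rho^3).
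\]
For small $\epsilon$, choose $\rho\sim\epsilon/V_2$ with $h(q^\rho)=R$. Then $q^\rho$ attains $E^\circ=E^\circ(R;h)$, so $E^\circ\sim\epsilon^2/(2V_2)$.

Now average (\ref{eq:kkt}) under an arbitrary $q$. The left side becomes $D_2(q)$ minus a conditional divergence that lies in $[0,D(q\|q^\rho)]$. Apply (\ref{eq:gibbs}) on the right side, and subtract the same identity for $q=q^\rho$. The result is
\begin{equation}\label{eq:id}
h(q)-R=\frac{D_2(q)-E^\circ}{\rho}+\langle q_\sx-p_\sx,g_\rho\rangle-\xi(q),\qquad0\le\xi(q)\le\Big(1+\frac1\rho\Big)D(q\|q^\rho).
\end{equation}

Fix any $V>V_1$. For small $\rho$, the Cauchy--Schwarz inequality and the quadratic expansion of $D_1$ give
\begin{equation}\label{eq:csz}
\langle q_\sx-p_\sx,g_\rho\rangle\le\sqrt{2VD_1(q)}\qquad\text{whenever }D_1(q)\le E^\circ .
\end{equation}
Finally, (\ref{eq:gibbs}) with $q'=p$ and Pinsker's inequality give $h(q)-R\le O(\sqrt{D(q\|p)})$. So for a path of cost at most $E^\circ$ and an interval $I$ of length at most $1$,
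\begin{equation}\label{eq:short}
\int_I(h(Q)-R)\le O(\sqrt{E^\circ})=O(\rho).
\end{equation}

\subsection{Upper bound on the gap}

Let an overloading path have cost $E^\circ-\delta$ with $\delta>0$. Put $\theta_k=\delta+\int_0^kD_1(Q)$, so that $\delta=\theta_0\le\theta_k\le E^\circ$. The average of $Q$ over $[k-1,k]$ has $D_1\le\theta_k-\theta_{k-1}$ and $D_2\le E^\circ-\theta_k$. By concavity of $h$, (\ref{eq:id}), (\ref{eq:csz}) and the inequality of arithmetic and geometric means,
\[
\int_{k-1}^k(h(Q)-R)\le\sqrt{2V(\theta_k-\theta_{k-1})}-\frac{\theta_k}\rho\le\frac{V\rho}2\cdot\frac{\theta_k-\theta_{k-1}}{\theta_k}\le\frac{V\rho}2\ln\frac{\theta_k}{\theta_{k-1}}.
\]
Sum over $k\le\lfloor T\rfloor$ and use (\ref{eq:short}) on the remaining interval. This gives $R<\frac12V\rho\ln(E^\circ/\delta)+O(\rho)$. With Lemma~\ref{lem:cont},
\begin{equation}\label{eq:upper}
0\le E^\circ-E_w\le E^\circ\exp\Big(-\frac{2R-O(\rho)}{V\rho}\Big).
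\end{equation}
In particular $E_w\sim E^\circ$, whether or not $V_1$ is positive.

\subsection{Lower bound on the gap}

Assume $V_1>0$. For $0<\theta\le\rho^3$ we construct a distribution $q[\theta]$. All estimates are uniform in $\theta$. Its marginal is
\[
q_\sx=p_\sx\big(1+s(g_\rho-\langle p_\sx,g_\rho\rangle)\big),
\]
with $s=O(\theta/\rho)$ chosen so that $\langle q_\sx-p_\sx,g_\rho\rangle=2\theta/\rho$. Its conditional law is $(1-\lambda)q^\rho(z|x)+\lambda p(z|x)$.

At $\lambda=0$ we have $D_2=E^\circ+O(\rho\theta)>E^\circ-\theta$. At $\lambda=2\theta/E^\circ<1$, convexity gives $D_2<E^\circ-\theta$. Choose $\lambda$ in between so that $D_2(q[\theta])=E^\circ-\theta$. Then $q[\theta]-q^\rho=O(s+\lambda\rho)=O(\theta/\rho)$, and so $\xi=O(\theta^2/\rho^3)=O(\theta)$. By (\ref{eq:id}) and the quadratic expansion of $D_1$,
\begin{equation}\label{eq:stage}
h(q[\theta])-R\sim\frac\theta\rho,\qquad D_1(q[\theta])\sim\frac{2\theta^2}{V_1\rho^2}.
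\end{equation}

Fix $\gamma>1$. For an integer $n$, put $\theta_j=\rho^3\gamma^{j-n}$ for $0\le j\le n$. Consider the path with $n$ stages in which stage $j$ uses $q[\theta_j]$ for time
\[
T_j=\frac{\theta_j-\theta_{j-1}}{D_1(q[\theta_j])}.
\]
By (\ref{eq:stage}), $T_j$ is at least of order $1/\rho$, so $T_j\ge1$ for small $\rho$. The integral of $D_1$ up to the end of stage $j$ is $\theta_j-\theta_0$. After the first unit of time in that stage, the expression in (\ref{eq:cost}) is thus at most $(\theta_j-\theta_0)+(E^\circ-\theta_j)$. During that first unit it is affine, and after the last stage it does not increase. The cost is therefore at most $E^\circ-\theta_0$.

By (\ref{eq:stage}), each stage adds $(1+o(1))(1-1/\gamma)V_1\rho/2$ to $\int(h(Q)-R)$. Hence the path overloads for some $n\sim2R/[(1-1/\gamma)V_1\rho]$. For this $n$,
\[
E^\circ-E_w\ge\theta_0=\exp\Big(-(1+o(1))\,\frac{\ln\gamma}{1-1/\gamma}\cdot\frac{2R}{V_1\rho}\Big)>0 .
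\]
Recall that $\rho\sim\epsilon/V_2$ and $R\to h(p)$. Letting $\gamma\downarrow1$ here and $V\downarrow V_1$ in (\ref{eq:upper}) proves (\ref{eq:gap}). \hfill$\square$

\subsection{Constant paths}

Suppose that a constant overloading path $q$ has cost below $E^\circ$. For small $\rho$, (\ref{eq:short}) forces $T>1$, so $TD_1(q)+D_2(q)<E^\circ$. Then (\ref{eq:id}) and (\ref{eq:csz}) give
\[
\frac RT<h(q)-R\le\sqrt{2VD_1(q)}-\frac{TD_1(q)}\rho\le\frac{V\rho}{2T},
\]
which is impossible for small $\rho$. So near $h(p)$ every constant overloading path costs at least $E^\circ$.

For $h=H_{\sx|\sy}$ this says that $E^u_{si}\ge E^\circ$. When $V_1,V_2>0$, Theorems~\ref{thm:low} and~\ref{thm:si} now give $E_{si}\le E_w<E^\circ\le E^u_{si}$. This is Corollary~\ref{cor:si}. \hfill$\square$

\end{document}
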